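# Network double autoregression on large networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-maximum likelihood estimator (QMLE) of the network double autoregression is known to be asymptotically normal when the network is fixed and the time span $T$ diverges. This paper lets the network change with the sample. The effective sample size is $T\nu$, where $\nu$ is the sum of the reciprocal out-degrees. Under explicit stability and moment conditions, the studentized QMLE is asymptotically standard normal along every sequence of undirected networks with $T\nu\to\infty$. The networks may be dense or contain dominant nodes, and $T$ may stay fixed. Sparse directed networks are covered under weaker moment conditions. Arbitrary directed networks on $N$ nodes are covered when $\log N=o(T)$. On undirected or sparse networks, the own-lag coefficients converge at rate $\sqrt{NT}$, while the network coefficients and the intercept converge at rate $\sqrt{T\nu}$. A lower bound shows that these rates are optimal and that $T\nu\to\infty$ is necessary.

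## 1 Introduction

Since Engle (1982) and Bollerslev (1986), the conditional variance of a financial series has routinely been modeled together with its conditional mean. The double autoregressive (DAR) model of Ling (2004, 2007) makes both depend on the same lagged observations. Its standardized regressors are bounded, so its QMLE tolerates heavy tails.

For a large panel, an observed network keeps the number of parameters small. Zhu et al. (2017) used this idea for the mean, and Zhou et al. (2020) used it for the variance. Li and Wang (2024) combined the two in the network double autoregression (NDAR). Their Theorem 3.1 gives a normal limit for $\sqrt{NT}(\hat\theta-\theta_0)$. Although $N$ appears in this normalization, the network is fixed and only $T$ diverges.

Growing networks have been studied in related models. Zhu et al. (2017) and Armillotta and Fokianos (2023) work under conditions that give the normalized information matrix a nonsingular deterministic limit. Pan and Pan (2024) treat a threshold network GARCH model through near-epoch dependence, which requires dependence to decay with distance. Otto et al. (2022) allow finite $T$ for a moment estimator in a spatiotemporal ARCH model that is linear in log-squares.

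General networks raise two difficulties. First, averages over many neighbors are nearly constant, so the information matrix is ill-conditioned. In linear models this is known to slow down estimation (Lee, 2004). The Frobenius norm of the weight matrix appears in the least squares lower bound of Hayes and Levin (2024) and in the error bounds of Lyu et al. (2026). Second, when $T$ is fixed and there are hubs, the information need not obey a law of large numbers. Kuersteiner and Prucha (2013) handle random information in short panels by conditioning on common shocks. In NDAR, however, hubs may respond to their followers, so the asymptotic independence of the standardized score and the information has to be proved.

This paper proves asymptotic normality of the unmodified QMLE in the presence of both difficulties. Neither convergence nor nonsingularity of the information is assumed, and the theorem of Li and Wang is a special case. For fixed $T$ we adapt an idea of Sweeting (1980): the score is mixed normal if local changes of measure leave the information unchanged. The main new step verifies this property on networks, using the fact that a typical neighborhood carries only a fraction $O(1/\nu)$ of the information.

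Section 2 gives the model and the stationarity conditions. Section 3 states the limit theorem and the lower bound. Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Network double autoregression

### 2.1 Model and notation

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ have zero diagonal and out-degrees $n_i=\sum_ja_{ij}\ge1$. Let $W$ have entries $w_{ij}=a_{ij}/n_i$ and rows $w_i'$. Write $y_t=(y_{1t},\dots,y_{Nt})'$ and $x_t=(y_{1t}^2,\dots,y_{Nt}^2)'$. For fixed orders $p,q\ge1$, put $m=\max(p,q)$ and

$$
\begin{aligned}
z_{1it}&=(w_i'y_{t-1},\dots,w_i'y_{t-p},\,y_{i,t-1},\dots,y_{i,t-q})',\\
z_{2it}&=(1,\,w_i'x_{t-1},\dots,w_i'x_{t-p},\,x_{i,t-1},\dots,x_{i,t-q})'.
\end{aligned}
$$

The NDAR$(p,q)$ model is

$$
y_{it}=z_{1it}'\mu+\varepsilon_{it},\qquad \varepsilon_{it}=\eta_{it}\sqrt{h_{it}(\sigma)},\qquad h_{it}(\sigma)=z_{2it}'\sigma. \tag{2.1}
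$$

Here $\mu=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$, $\sigma=(\omega,\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q)'$ and $\theta=(\mu',\sigma')'$. Coefficients beyond the stated orders are zero. The $\eta_{it}$ are independent copies of a variable $\eta$ with mean zero and variance one. The vector $\eta_t$ is independent of the past $\mathcal F_{t-1}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm.

Define

$$
\nu=\sum_{i=1}^N n_i^{-1}=|W|^2,\qquad \bar n=N/\nu .
$$

Thus $1<\nu\le N$, and $\bar n$ is the harmonic mean of the out-degrees. Call the network *$K$-balanced* if

$$
\sum_{i,j}(W^k)_{ij}\,n_j^{-1}\le K\nu\qquad\text{for all }k\ge0. \tag{2.2}
$$

**Proposition 2.1.** *If each node has equal in-degree and out-degree, the network is $1$-balanced. In particular, every undirected network is $1$-balanced. A directed network with $\min_in_i\ge\bar n/K$ is $K$-balanced.*

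### 2.2 Strict stationarity and ergodicity

Put $s_1=\sum_r(|\alpha_r|+|\beta_r|)$ and $s_2=\sum_r(\phi_r+\psi_r)$, and let

$$
\varrho(\theta)=s_1^2+s_2 .
$$

This quantity does not involve the network. The stationarity condition of Li and Wang (2024) does involve it. Their condition is $\Upsilon(\theta)=\max_j\sum_r\Upsilon_{jr}<1$, where

$$
\Upsilon_{jr}=|\alpha_r|\sum_iw_{ij}+|\beta_r|+E|\eta|\Big(\sqrt{\phi_r}\sum_i\sqrt{w_{ij}}+\sqrt{\psi_r}\Big).
$$

**Proposition 2.2.** *Let $\bar\rho<1$.*

*(i) If $\varrho(\theta)\le\bar\rho$ or $\Upsilon(\theta)\le\bar\rho$, then (2.1) has a strictly stationary ergodic solution that is a function of $(\eta_t,\eta_{t-1},\dots)$. In the first case, $Ey_{it}^2\le\omega/(1-\bar\rho)$.*

*(ii) If $u\ge2$ and $s_1+\|\eta\|_u\sqrt{s_2}\le\bar\rho$, then $\varrho(\theta)\le\bar\rho$ and $\|y_{it}\|_u\le\sqrt\omega\,\|\eta\|_u/(1-\bar\rho)$ on every network.*

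## 3 Model estimation

### 3.1 Quasi-maximum likelihood estimation

We observe $y_{1-m},\dots,y_T$, generated with parameter $\theta_0$. The QMLE $\hat\theta$ is a measurable maximizer over $\Theta$ of

$$
F(\theta)=-\frac12\sum_{t=1}^T\sum_{i=1}^N\Big\{\log h_{it}(\sigma)+\frac{(y_{it}-z_{1it}'\mu)^2}{h_{it}(\sigma)}\Big\}.
$$

Limits are taken along an arbitrary sequence of quadruples $(N,T,A,\theta_0)$. The orders, the set $\Theta$, the law of $\eta$, and the constants $K<\infty$, $\bar\rho<1$ and $u>4$ are fixed.

**Assumption 1.** The set $\Theta$ is compact, and on $\Theta$ all coordinates of $\sigma$ lie in an interval $[\underline\sigma,\bar\sigma]\subset(0,\infty)$. The parameter $\theta_0$ stays in a compact subset of the interior of $\Theta$.

**Assumption 2.** With $\kappa_j=E\eta^j$, we have $\kappa_4<\infty$, and

$$
D=\begin{pmatrix}1&\kappa_3/\sqrt2\\ \kappa_3/\sqrt2&(\kappa_4-1)/2\end{pmatrix}
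$$

is positive definite.

**Assumption 3.** One of the following holds along the sequence.

- **(a) Fixed network.** $A$ and $\theta_0$ are fixed, and $\{y_t\}$ is strictly stationary and ergodic.
- **(b) Sparse networks.** $\bar n\le K$, and either $\varrho(\theta_0)\le\bar\rho$ or $\Upsilon(\theta_0)\le\bar\rho$.
- **(c) Balanced networks.** $A$ is $K$-balanced, $\varrho(\theta_0)\le\bar\rho$, and $\max_i\|y_{it}\|_u\le K$.
- **(d) Arbitrary networks.** $\log(2\bar n)=o(T)$, $\varrho(\theta_0)\le\bar\rho$, and $\max_i\|y_{it}\|_u\le K$.

In (b)–(d), $\{y_t\}$ is the solution in Proposition 2.2. In (b) and (c), the law of $\eta$ has no atoms.

Proposition 2.2(ii) gives a sufficient condition for the moment bound in (c) and (d). Cases (a) and (b) contain no separate moment assumption on $y_t$.

The rates are described by the matrix $M$ with quadratic form

$$
\delta'M\delta=T\nu\big(|\delta_\alpha|^2+|\delta_\phi|^2\big)+NT\Big\{|\delta_\beta|^2+|\delta_\psi|^2+\Big(\delta_\omega+v\sum_r\delta_{\phi_r}\Big)^2\Big\}, \tag{3.1}
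$$

where $\delta$ is partitioned like $\theta$. In cases (a) and (b), take $v=0$. In case (c), take

$$
v=\frac{\bar\gamma\,\omega}{1-\bar\gamma s_2},\qquad \bar\gamma=\sum_{k\ge0}\gamma_k^2,\qquad \sum_{k\ge0}\gamma_kz^k=\Big(1-\sum_r\beta_rz^r\Big)^{-1},
$$

all evaluated at $\theta_0$. The appendix shows that $\bar\gamma s_2\le\bar\rho$.

For inference, define the two-column block diagonal matrix

$$
\Gamma_{it}(\theta)=\operatorname{Diag}\Big\{\frac{z_{1it}}{\sqrt{h_{it}(\sigma)}},\ \frac{z_{2it}}{\sqrt2\,h_{it}(\sigma)}\Big\}.
$$

Let $\hat D$ be $D$ with $\kappa_3,\kappa_4$ replaced by the sample moments of $\hat\eta_{it}=(y_{it}-z_{1it}'\hat\mu)/\sqrt{h_{it}(\hat\sigma)}$. Set

$$
\hat\Omega=\sum_{i,t}\Gamma_{it}(\hat\theta)\Gamma_{it}(\hat\theta)',\qquad
\hat\Sigma=\sum_{i,t}\Gamma_{it}(\hat\theta)\hat D\,\Gamma_{it}(\hat\theta)',\qquad
\hat C=\hat\Omega^{-1}\hat\Sigma\hat\Omega^{-1}.
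$$

Write $\operatorname{chol}(\cdot)$ for the lower triangular Cholesky factor.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, $T\ge p+q+1$ and $T\nu\to\infty$.*

*(i) We have $|\hat\theta-\theta_0|=O_p((T\nu)^{-1/2})$.*

*(ii) For fixed $k$ and every sequence of nonrandom $k\times(2p+2q+1)$ matrices $R$ of rank $k$,*

$$
\{\operatorname{chol}(R\hat CR')\}^{-1}R(\hat\theta-\theta_0)\to_d\mathcal N(0,I_k).
$$

*(iii) In cases (a)–(c), $M^{1/2}(\hat\theta-\theta_0)=O_p(1)$. Moreover, $M^{1/2}\hat CM^{1/2}$ and its inverse are $O_p(1)$.*

In case (a), the proof shows that $NT\hat C$ converges to the sandwich matrix of Li and Wang (2024). This recovers their Theorem 3.1 without its fractional moment condition. The same $t$-ratios and Wald statistics are valid in all four cases, so the user need not know the rates.

### 3.2 Optimality of the rates

Let $P_\theta$ be the law of $(y_{1-m},\dots,y_T)$ under the stationary solution with parameter $\theta$.

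**Theorem 3.2.** *Let $\eta$ be standard normal and let $T\ge1$. Suppose that Assumption 1 holds, that $\varrho(\theta_0)\le\bar\rho$, and that case (b) or (c) of Assumption 3 holds. There is $c>0$, independent of $(N,T,A,\theta_0)$, with the following property. For every $\lambda\ne0$ there is $\theta_1\in\Theta$, with $\varrho(\theta_1)\le(1+\bar\rho)/2$ and $|M^{1/2}(\theta_1-\theta_0)|\le1$, such that every estimator $\check\theta$ satisfies*

$$
\max_{j=0,1}P_{\theta_j}\Big\{|\lambda'(\check\theta-\theta_j)|\ge c\sqrt{\lambda'M^{-1}\lambda}\Big\}\ge\frac14 .
$$

By Theorem 3.1(iii), the QMLE attains this order for every linear combination of the parameters. The optimal rate is $\sqrt{NT}$ for $\beta_r$, $\psi_r$ and $\omega+v\sum_r\phi_r$. It is $\sqrt{T\nu}$ for $\alpha_r$, $\phi_r$ and $\omega$. If $T\nu$ is bounded, no estimator of a parameter in the second group is consistent at both $\theta_0$ and $\theta_1$. The condition $T\nu\to\infty$ in Theorem 3.1 therefore cannot be weakened.

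## 4 Examples

**Example 1 (Bounded out-degrees).** The random and power-law designs of Li and Wang (2024) have $n_i\le5$. Their two simulation parameters have $\varrho\le0.29$. Case (b) gives the rate $\sqrt{NT}$ and valid inference whenever $NT\to\infty$ and $T\ge p+q+1$, whatever the in-degrees. Their three fitted stock models also satisfy the stability condition, with $\varrho<0.82$.

**Example 2 (Star).** The undirected star has $\nu>N-1$. One node drives all the others and responds to them, and $\Upsilon\to\infty$. For NDAR$(1,1)$ with $\varrho(\theta_0)\le\bar\rho$, case (b) applies with $T=3$ and $N\to\infty$.

**Example 3 (Complete blocks).** Suppose the network consists of $J$ disjoint cliques, each with at least two nodes. Then $J<\nu\le2J$. In case (c), the optimal rate for the network coefficients is $\sqrt{TJ}$, however large the cliques are. On the complete graph it is $\sqrt T$. The normalization $\sqrt{NT}$ is therefore not valid uniformly in $N$.

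## 5 Discussion

On undirected or sparse networks, and under the stated conditions, the single quantity $T\nu$ decides whether the NDAR parameters can be estimated. When it diverges, the usual sandwich inference is valid and the QMLE is rate optimal.

Three questions remain. First, the results for growing networks use stability conditions stronger than strict stationarity, and for dense networks they use more than four moments of $y_{it}$. We have not determined the rates on dense networks with heavier tails. Second, for directed networks that are not balanced, we do not know whether the logarithm in (d) is needed, and we do not claim that the rate in Theorem 3.1(i) is exact. Third, zero volatility coefficients are excluded, so order selection on growing networks needs a separate argument.

## Appendix

The positive constants $c,C$ do not depend on $(N,T,A,\theta_0)$ or on the node and time. Quantities without an argument are evaluated at $\theta_0$. The symbol $\circ$ is the entrywise product. If $\tilde y$ is a second solution of (2.1), possibly with other innovations, then $\Delta$ denotes a quantity computed from $\tilde y$ minus the same quantity computed from $y$.

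Pairs $(i,t)$ are ordered first by $t$ and then by $i$. For martingale differences $\mathcal D_j$ and $r\ge2$, the inequalities of Burkholder and Minkowski give

$$
\Big\|\sum_j\mathcal D_j\Big\|_r^2\le C_r\sum_j\|\mathcal D_j\|_r^2. \tag{A1}
$$

### Proof of Proposition 2.1

Let $f=(n_i^{-1})_{i\le N}$. Equality of in-degrees and out-degrees means $\sum_in_iw_{ij}=n_j$. By Jensen's inequality, $W$ is then a contraction for the inner product $\langle g,g^*\rangle=\sum_in_ig_ig_i^*$. Hence

$$
\mathbf 1'W^kf=\langle f,W^kf\rangle\le\langle f,f\rangle=\nu .
$$

The last assertion follows from $\mathbf 1'W^kf\le N/\min_in_i$. ∎

### Proof of Proposition 2.2

Suppose two solutions use the same $\eta_t$, independent of their joint past. The Cauchy–Schwarz inequality for the mean and the triangle inequality for $\sqrt{h_{it}}$ give, entrywise,

$$
E(\Delta y_t\circ\Delta y_t)\le\sum_rP_r\,E(\Delta y_{t-r}\circ\Delta y_{t-r}),\qquad
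P_r=(s_1|\alpha_r|+\phi_r)W+(s_1|\beta_r|+\psi_r)I. \tag{A2}
$$

Every row of $\sum_rP_r$ sums to $\varrho$. Subadditivity of the square root similarly gives

$$
\sum_iE|\Delta y_{it}|\le\sum_{r,j}\Upsilon_{jr}E|\Delta y_{j,t-r}|.
$$

Choose $\rho<1$ with $\rho^m>\bar\rho$. If the innovations agree after time $t_0$, then for $t>t_0$,

$$
\begin{aligned}
\max_i\|\Delta y_{it}\|_2&\le C\rho^{t-t_0}\max_{t_0-m<s\le t_0}\max_i\|\Delta y_{is}\|_2&&\text{if }\varrho\le\bar\rho,\\
\sum_iE|\Delta y_{it}|&\le C\rho^{t-t_0}\max_{t_0-m<s\le t_0}\sum_iE|\Delta y_{is}|&&\text{if }\Upsilon\le\bar\rho.
\end{aligned} \tag{A3}
$$

The first line follows by induction. For the second, multiply the recursion by $\rho^{-t}$ and sum over $t$.

The solutions started from zero at times $-k$ and $-k-1$ first differ by $\sqrt\omega\,\eta_{-k}$. By (A3), they converge geometrically in $L^2$ or $L^1$ as $k\to\infty$. The limit solves (2.1) and satisfies $\sum_iE|y_{it}|\le CN$. It is a fixed function of $(\eta_t,\eta_{t-1},\dots)$, and hence is stationary and ergodic.

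The stated moment bounds follow by induction and Fatou's lemma from

$$
Ey_{it}^2\le\omega+\varrho\max_{j,r}Ey_{j,t-r}^2,\qquad
\|y_{it}\|_u\le\sqrt\omega\|\eta\|_u+(s_1+\|\eta\|_u\sqrt{s_2})\max_{j,r}\|y_{j,t-r}\|_u .
$$

Finally, $\varrho\le(s_1+\|\eta\|_u\sqrt{s_2})^2$. ∎

### Proof of Theorem 3.1

Lemma A1 reduces the theorem to three conditions. Lemmas A2–A6 verify them, and the cases are assembled at the end.

Let $Y_{it}$ be the vector with entries $\sqrt{w_{ij}}\,y_{j,t-r}$ for $j\le N$, $r\le p$, and $y_{i,t-r}$ for $r\le q$. Then $c\le h_{it}/(1+|Y_{it}|^2)\le C$. The map $Y_{it}\mapsto(1,Y_{it})/\sqrt{h_{it}}$ is bounded and Lipschitz, with constants free of the dimension. The entries of $\Gamma_{it}$ are linear or quadratic forms of bounded norm in its value. Thus

$$
|\Gamma_{it}|\le C,\qquad |\Delta\Gamma_{it}|+|\Delta z_{1it}|+|\Delta\sqrt{h_{it}}|\le C|\Delta Y_{it}|. \tag{A4}
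$$

For $r\ge2$ we have $\|\Delta Y_{it}\|_r\le C\max_{j,\,1\le l\le m}\|\Delta y_{j,t-l}\|_r$. If $\Upsilon\le\bar\rho$, then $\sum_i\sqrt{w_{ij}}\le C$, so that

$$
\sum_iE|\Delta Y_{it}|\le C\sum_{l=1}^m\sum_jE|\Delta y_{j,t-l}| .
$$

The same bounds hold without $\Delta$. In particular, $\sum_iE|Y_{it}|\le CN$ in cases (b)–(d).

In case (d), define

$$
M=T\sum_iE\operatorname{Diag}\{z_{1it}z_{1it}',\,z_{2it}z_{2it}'\}.
$$

In all cases, put $\xi(x)=(x,(x^2-1)/\sqrt2)'$, $\xi_{it}=\xi(\eta_{it})$ and $G_{it}=M^{-1/2}\Gamma_{it}$. Then $E\xi_{it}=0$ and $\operatorname{Var}\xi_{it}=D$. Define

$$
S_t=\sum_iG_{it}\xi_{it},\qquad V_t=\sum_iG_{it}G_{it}',\qquad U_t=\sum_iG_{it}DG_{it}',
$$

and let $S,V,U$ be their sums over $1\le t\le T$.

**Lemma A1.** *Suppose that the following hold.*

- *(C1) $\lambda_{\min}(M)\ge cT\nu\to\infty$ and $E\operatorname{tr}V\le C$.*
- *(C2) $1/\lambda_{\min}(V)=O_p(1)$.*
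- *(C3) Every subsequence has a further subsequence on which $(S,V,U)\to_d(U_*^{1/2}Z,V_*,U_*)$, where $Z$ is standard normal and independent of $(V_*,U_*)$.*

*Then conclusions (i)–(iii) of Theorem 3.1 hold with this $M$.*

*Proof.* Write $\delta=\theta-\theta_0$. Suppressing $(i,t)$, put

$$
a=\delta_\mu'z_1/\sqrt h,\qquad b=\delta_\sigma'z_2/h,\qquad r=h/h(\sigma)=(1+b)^{-1}.
$$

On the box $[\underline\sigma,\bar\sigma]^{p+q+1}$, the function $r$ is bounded above and away from zero. Its derivatives of any fixed order are bounded by constants. For $j=1,2$, let

$$
S^{(j)}(\sigma)=\sum_{i,t}G\operatorname{Diag}(r,r^j)\,\xi .
$$

This sum and each of its derivatives is a martingale sum with second moment at most $C\,E\operatorname{tr}V$. Sobolev's inequality on the box bounds the $C^1$ norm by the $L^2$ norms of the derivatives of order at most $p+q+2$. Therefore

$$
\sup_\sigma\big(|S^{(j)}(\sigma)|+|\nabla S^{(j)}(\sigma)|\big)=O_p(1). \tag{A5}
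$$

Twice the contribution of $(i,t)$ to $F(\theta)-F(\theta_0)$ equals

$$
r\{2a\eta+b(\eta^2-1)\}-ra^2-\{\log(1+b)+(1+b)^{-1}-1\}.
$$

The last expression in braces is at least $cb^2$. With $g=M^{1/2}\delta$, it follows that

$$
F(\theta)-F(\theta_0)\le g'S^{(1)}(\sigma)-c\,g'Vg\qquad\text{for all }\theta\in\Theta .
$$

By (A5) and (C2), $\hat g=M^{1/2}(\hat\theta-\theta_0)=O_p(1)$. This proves (i). It also shows that $\hat\theta$ is interior with probability tending to one, and that $\max_{i,t}|r-1|=o_p(1)$ at $\hat\theta$.

The first-order condition at $\hat\theta$ is

$$
0=\sum_{i,t}G\operatorname{Diag}(r,r^2)\Big\{\xi-G'\hat g+\big(0,(a^2-2a\eta)/\sqrt2\big)'\Big\}.
$$

By (A5), the first two terms give $S-V\hat g+o_p(1)$. The term in $a^2$ is at most $C\max|G|\,|\hat g|^2\operatorname{tr}V=o_p(1)$, because $\max|G|\le C(T\nu)^{-1/2}$.

In the term in $a\eta$, replacing $r$ by one costs $o_p(1)\sum|\eta||G|^2=o_p(1)$. What remains is a matrix martingale applied to $\hat g$. The second moment of this martingale is at most $C\sum E|G|^4\to0$. Hence $\hat g=V^{-1}S+o_p(1)$.

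Next, $|\hat\eta_{it}-\eta_{it}|\le C|\hat\theta-\theta_0|(1+|\eta_{it}|)$, so $\hat D\to_pD$. Since $\Gamma(\hat\theta)=\Gamma\operatorname{Diag}(\sqrt r,r)$, we obtain

$$
M^{1/2}\hat CM^{1/2}=V^{-1}UV^{-1}+o_p(1).
$$

As $cV\preceq U\preceq CV$, this gives (iii).

The statistic in (ii) does not change when $R$ is multiplied on the left by a lower triangular matrix with positive diagonal. By Gram–Schmidt, we may thus assume that $RM^{-1/2}$ has orthonormal rows. Pass to a subsequence on which it converges and (C3) holds. Given $(V_*,U_*)$, the limit of the statistic is $\mathcal N(0,I_k)$. This proves (ii). ∎

We next control the neighborhood averages in case (c). Let $B$ be the lag operator. Define coefficients by the formal expansions

$$
\Big\{1-\sum_r(\alpha_rW+\beta_r)B^r\Big\}^{-1}=\sum_{k,l}c_{kl}B^kW^l,\qquad
\Big\{1-\sum_{k,r}\gamma_k^2(\phi_rW+\psi_r)B^{k+r}\Big\}^{-1}=\sum_{k,l}d_{kl}B^kW^l .
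$$

Here $\gamma_k=c_{k0}$. The number $\bar\gamma$ is the variance of a scalar autoregression with coefficients $\beta_r$ and unit noise variance. Hence $\bar\gamma\le1+s_1^2\bar\gamma$, and $\bar\gamma s_2\le s_2/(1-s_1^2)\le\bar\rho$. Comparison with geometric series now gives a constant $\tau>1$ such that

$$
\sum_{k,l}(|c_{kl}|+d_{kl})\tau^{k+l}\le C,\qquad \tau^2(1+\bar\rho)/2<1. \tag{A6}
$$

Define node weights, and a norm on random vectors in $\mathbb R^N$, by

$$
\pi'=\sum_{l\ge0}\tau^{-2l}\mathbf 1'W^l,\qquad [\![g]\!]_r^2=\frac1\nu\sum_i\pi_i\|g_i\|_r^2 .
$$

Then

$$
\pi_i\ge1,\qquad \sum_i\pi_i\le CN,\qquad \pi'W\le\tau^2\pi',\qquad \sum_i\pi_i/n_i\le C\nu, \tag{A7}
$$

where the last bound uses (2.2). For $r\ge2$, the inequalities of Minkowski, Jensen and Hölder give

$$
[\![Wg]\!]_r\le\tau[\![g]\!]_r,\qquad [\![g\circ g^*]\!]_{r/2}\le[\![g]\!]_r\max_i\|g_i^*\|_r. \tag{A8}
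$$

If the coordinates of $g$ are conditionally independent and centered, then (A1) and (A7) give

$$
[\![Wg]\!]_r\le C\max_j\|g_j\|_r. \tag{A9}
$$

Put $e_s^{(0)}=\varepsilon_s\circ\varepsilon_s-h_s$, where $h_s=(h_{is})_{i\le N}$. For $k\ge1$, put $e_s^{(k)}=\varepsilon_s\circ\varepsilon_{s-k}$.

**Lemma A2.** *In case (c), the following hold.*

*(i) We have $[\![Wy_t]\!]_u+[\![Wx_t-v\mathbf 1]\!]_{u/2}\le C$ and $T\sum_i\pi_i\|G_{it}\|_{u/2}^2\le C$.*

*(ii) Fix $t$ and let $\tilde y$ be a second solution. Suppose that the quantities*

$$
\max_i\|\Delta y_{is}\|_4,\qquad [\![W\Delta\varepsilon_s]\!]_4,\qquad [\![W\Delta e_s^{(k)}]\!]_2 \tag{A10}
$$

*are bounded uniformly in $s\le t$ and $k\ge0$, and tend to zero for each fixed $s,k$. Then $T\sum_iE|\Delta G_{it}|^2\to0$.*

*Proof.* Let $y_t^o=\sum_k\gamma_k\varepsilon_{t-k}$. Then $y_t-y_t^o=\sum_{k,r}\gamma_k\alpha_rWy_{t-k-r}$. Consequently $x_t=\sum_k\gamma_k^2h_{t-k}+\zeta_t+\chi_t$, where

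$$
\zeta_t=\sum_k\gamma_k^2e_{t-k}^{(0)}+2\sum_{k\ge0,\,j\ge1}\gamma_k\gamma_{k+j}e_{t-k}^{(j)},\qquad
\chi_t=(y_t+y_t^o)\circ\sum_{k,r}\gamma_k\alpha_rWy_{t-k-r}.
$$

Use $W\mathbf 1=\mathbf 1$ and $v=\bar\gamma(\omega+s_2v)$, and iterate the recursions for $y_t$ and $x_t-v\mathbf 1$. This gives

$$
Wy_t=\sum_{k,l}c_{kl}W^{l+1}\varepsilon_{t-k},\qquad
Wx_t-v\mathbf 1=\sum_{k,l}d_{kl}W^{l+1}(\zeta_{t-k}+\chi_{t-k}). \tag{A11}
$$

These identities are algebraic. They hold for every solution whose coordinates are bounded in $L^4$.

(i) By (A9), $[\![W\varepsilon_s]\!]_u$ and $[\![We_s^{(k)}]\!]_{u/2}$ are bounded. Then (A6), (A8) and (A11) bound, in turn, $[\![Wy_t]\!]_u$, $[\![\chi_t]\!]_{u/2}$, $[\![W\zeta_t]\!]_{u/2}$ and $[\![Wx_t-v\mathbf 1]\!]_{u/2}$.

By (3.1), up to a nonrandom orthogonal transformation and factors $\sqrt2$, every nonzero entry of $\sqrt T\,G_{it}$ has one of the forms

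$$
N^{-1/2}\times(\text{an entry of }\Gamma_{it}),\qquad
\frac{w_i'y_{t-r}}{\sqrt{\nu h_{it}}},\qquad
\frac{w_i'x_{t-r}-v}{\sqrt\nu\,h_{it}}. \tag{A12}
$$

Together with (A7), this proves the second bound in (i).

(ii) The quantities $\max_i\|\Delta\varepsilon_{is}\|_4$ and $\max_i\|\Delta y_{is}^o\|_4$ are also bounded and tend to zero. Take differences in (A11) and use dominated convergence, which (A6) justifies. For each fixed $s\le t$, we obtain first $[\![W\Delta y_s]\!]_4\to0$. Next, $[\![\Delta\chi_s]\!]_2+[\![W\Delta\zeta_s]\!]_2\to0$, and finally $[\![W\Delta x_s]\!]_2\to0$.

Entries of the first form in (A12) are handled by (A4). For the third form, put $X=Wx_{t-r}-v\mathbf 1$. Then

$$
\frac1\nu\sum_iE\{\Delta(X_i/h_{it})\}^2\le C[\![\Delta X]\!]_2^2+2[\![X]\!]_{u/2}^2\max_i\|\Delta h_{it}^{-1}\|_{2u/(u-4)}^2 .
$$

The right side tends to zero, because $\Delta h_{it}^{-1}$ is bounded and tends to zero in $L^2$ uniformly in $i$. The second form is treated in the same way. ∎

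**Lemma A3.** *In cases (b)–(d), $\lambda_{\min}(M)\ge cT\nu$ and*

$$
T\sum_i\|G_{it}\|_{u/2}^2\le C. \tag{A13}
$$

*Thus (C1) holds. In case (d), also $EV\succeq cI$.*

*Proof.* Case (b) follows from (3.1) and (A4). Case (c) follows from (3.1) and Lemma A2(i). Consider case (d), and let $X=\lambda'z_{1it}$ or $X=\lambda'z_{2it}$. We first show that

$$
\|X\|_{u/2}\le C\|X\|_2. \tag{A14}
$$

We have $E\varepsilon_{js}^2\ge\underline\sigma$ and $\|\varepsilon_{js}\|_u\le C$. By (A1), every linear form $\ell$ in the $\varepsilon_{js}$ with nonrandom coefficients therefore satisfies $\|\ell\|_u\le C\|\ell\|_2$. This covers $X=\lambda'z_{1it}$.

For $X=\lambda'z_{2it}$, backward induction shows that $E(X\mid\mathcal F_s)$ is a constant plus a quadratic form in $y_s,\dots,y_{s-m+1}$ with nonrandom coefficients. The remote past is trivial, so $X-EX=\sum_{j,s}\mathcal D_{js}$ with martingale differences

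$$
\mathcal D_{js}=\ell_{js}\varepsilon_{js}+q_{js}(\varepsilon_{js}^2-h_{js}).
$$

Here $q_{js}$ is nonrandom, and $\ell_{js}$ is a linear form in the $\varepsilon$'s preceding $(j,s)$. Since $D$ is positive definite, $E\mathcal D_{js}^2\ge c(E\ell_{js}^2+q_{js}^2)$. Hölder's inequality then gives

$$
\|\mathcal D_{js}\|_{u/2}\le C(\|\ell_{js}\|_u+|q_{js}|)\le C\|\mathcal D_{js}\|_2 .
$$

Now (A1) proves (A14).

For the eigenvalue bound, consider the centered version of $(w_i'y_t,y_{it})$ or of $(w_i'x_t,x_{it})$. This process is purely nondeterministic. It therefore has a spectral density $f$ with respect to the uniform probability measure on the unit circle, and $\int\operatorname{tr}f\le C$.

Because $a_{ii}=0$, its conditional covariance given $\mathcal F_{t-1}$ is at least $c\operatorname{Diag}(n_i^{-1},1)$. The same bound then holds for the covariance $\Sigma_1$ of its one-step linear prediction error. The formula $\int\log\det f=\log\det\Sigma_1$ of Wiener and Masani (1957) gives $\int\log\det f\ge\log(c/n_i)$.

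Let $a,b$ be the two lag polynomials that define $X$. Since $\lambda_{\min}(f)\ge\det f/\operatorname{tr}f$, two applications of Jensen's inequality give

$$
\operatorname{Var}X\ge\int(|a|^2+|b|^2)\frac{\det f}{\operatorname{tr}f}\ge\frac c{n_i}\exp\int\log(|a|^2+|b|^2).
$$

Every coefficient of a polynomial $a$ of degree at most $m$ is bounded in modulus by $2^m\exp\int\log|a|$ (Mahler, 1960). The intercept in $\lambda$, if present, is bounded by $|EX|$ plus $C$ times the norm of the other coefficients. Hence $EX^2\ge c|\lambda|^2/n_i$. Summing over $i$ gives $\lambda_{\min}(M)\ge cT\nu$.

Apply (A14) to the entries of $M^{-1/2}\operatorname{Diag}\{z_{1it},z_{2it}\}$. By the definition of $M$, this gives (A13). Finally, (A14) and $Eh_{it}\le C$ imply $EX^21\{h_{it}>H\}\le EX^2/2$ for a large constant $H$. Thus $E(X^2/h_{it}^j)\ge cEX^2$ for $j=1,2$, which gives $EV\succeq cI$. ∎

**Lemma A4.** *Condition (C2) holds in cases (b) and (c).*

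*Proof.* The mean and volatility blocks can be treated separately. We give the argument for the volatility block. For the mean block, replace $x$ by $y$, set $v=0$, and give the constant regressor a zero coefficient.

For node $i$, put $X_s^{(1)}=\sqrt{n_i}(w_i'x_s-v)$ and $X_s^{(2)}=x_{is}$.

*Step 1: anti-concentration.* The law of $\eta$ has no atoms and $h_{js}\ge\underline\sigma$. So there is a nondecreasing function $Q$, with $Q(0+)=0$, that has the following property. Given $\mathcal F_{s-1}$, each $y_{js}$ and each $x_{js}$ puts mass at most $Q(\epsilon)$ on any interval of length $\epsilon$.

Choose $l_0>0$ with $Q(l_0)\le1/2$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that if $n$ independent variables each put mass at most $1/2$ on intervals of length $l_0$, then their sum puts mass at most $Cl/(l_0\sqrt n)$ on intervals of length $l\ge l_0$.

Hence, for $\epsilon\le1$, the conditional mass of $X_s^{(1)}$ on an interval of length $\epsilon$ is at most

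$$
\min\{Q(\epsilon\sqrt{n_i}),\,C(\epsilon+n_i^{-1/2})\}\le Q(\sqrt\epsilon)+C\sqrt\epsilon .
$$

The last step follows by distinguishing $n_i\le1/\epsilon$ from $n_i>1/\epsilon$. Also, $X_s^{(1)}$ and $X_s^{(2)}$ are conditionally independent.

Let $\mathcal P$ be a fixed nonzero polynomial in finitely many of these variables. Then $P(|\mathcal P|\le\epsilon)\to0$ as $\epsilon\to0$, uniformly in the node and the network. To see this, factor $\mathcal P$ over $\mathbb C$ in its latest variable. Apply the preceding bounds to each linear factor, and apply induction to the leading coefficient.

*Step 2: the network coefficients.* Take $\lfloor T/T_0\rfloor$ disjoint blocks of $T_0=p+q+1$ consecutive times. For each node and block, form the square matrix with rows

$$
\big(1,X_{t-1}^{(1)},\dots,X_{t-p}^{(1)},X_{t-1}^{(2)},\dots,X_{t-q}^{(2)}\big).
$$

Its determinant is a nonzero polynomial. Indeed, on the block $1,\dots,T_0$, the values $X_s^{(1)}=1\{s=0\}$ and $X_s^{(2)}=1\{s=p\}$ make the matrix nonsingular.

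Call a node–block pair *good* if the determinant has modulus at least $1/H$, and if all entries and all $h_{it}$ in the block have modulus at most $H$. Give each pair the weight $1/n_i$.

The expected fraction of the weight carried by bad pairs tends to zero uniformly as $H\to\infty$. For the determinant this is Step 1. In case (c), the size restrictions follow from $Eh_{it}\le C$ and from

$$
\sum_in_i^{-1}E(X_s^{(1)})^2\le C\nu,
$$

which is a consequence of Lemma A2(i). In case (b), the entries of row $t$ and $h_{it}$ are at most $C\sqrt{n_i}(1+|Y_{it}|)^2$. Apply Markov's inequality to the square root, and use $\sum_iE(1+|Y_{it}|)\le CN\le C\nu$.

Thus, for large $H$, good pairs carry half of the total weight with probability arbitrarily close to one. Let $|\delta|_\Gamma^2=\sum_{i,t}|\Gamma_{it}'\delta|^2$. The matrix of a good pair has its smallest singular value bounded below, so the pair contributes at least $c_H|\delta_\phi|^2/n_i$ to this sum. Simultaneously for all $\delta$,

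$$
T\nu|\delta_\phi|^2\le O_p(1)\,|\delta|_\Gamma^2. \tag{A15}
$$

*Step 3: the other coefficients.* Repeat Step 2 with unit weights and without the columns $X^{(1)}$. This gives $\delta'M\delta\le O_p(1)|\delta|_\Gamma^2$ for all $\delta$ with $\delta_\phi=0$.

For general $\delta$, write $\delta=\delta^{(1)}+\delta^{(2)}$, where $\delta^{(1)}$ has $(\omega,\phi,\psi)$ coordinates $(-v\sum_r\delta_{\phi_r},\delta_\phi,0)$. By (C1) and (A15),

$$
|\delta^{(1)}|_\Gamma^2\le\operatorname{tr}V\cdot T\nu|\delta_\phi|^2\le O_p(1)|\delta|_\Gamma^2 .
$$

The triangle inequality gives $|\delta^{(2)}|_\Gamma^2\le O_p(1)|\delta|_\Gamma^2$. Since $\delta'M\delta=T\nu|\delta_\phi|^2+\delta^{(2)\prime}M\delta^{(2)}$ and $\delta^{(2)}_\phi=0$, condition (C2) follows. ∎

**Lemma A5.** *In cases (b)–(d), if $T\to\infty$, then $V-EV\to_p0$, $U-EU\to_p0$, and (C3) holds.*

*Proof.* We couple by replacing innovations, as in Wu (2005). Take $k_T=\lceil\sqrt T\rceil$ in cases (b) and (c), and $k_T=\lceil\{T\log(2\bar n)\}^{1/2}\rceil$ in case (d). Then $k_T\to\infty$ and $k_T=o(T)$. Let $\tilde y$ be the stationary solution obtained by replacing $\eta_s$, $s\le-k_T$, with independent copies. We claim that

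$$
T\sum_iE|\Delta G_{i0}|^2\to0. \tag{A16}
$$

In case (b), by (A3) and (A4), the left side is at most $CN^{-1}\sum_iE|\Delta Y_{i0}|\le C\rho^{k_T}$. In case (d), it is at most $C\bar n\rho^{2k_T}$, which tends to zero because $\log(2\bar n)=o(k_T)$.

In case (c), interpolation between (A3) and the $L^u$ bound gives $\max_i\|\Delta y_{is}\|_4\to0$ for each fixed $s$. Given the joint past, $\Delta\varepsilon_s$ and $\Delta e_s^{(k)}$ have independent centered coordinates. So (A4) and (A9) give the remaining conditions on (A10), and Lemma A2(ii) proves (A16).

Let $H_t$ be an entry of $TV_t$ or $TU_t$. By (A13), $\|H_t\|_{u/4}\le C$, so these variables are uniformly integrable. Put $\bar H_t=E(H_t\mid\eta_s,\ t-k_T<s\le t)$. By (A16) and the Cauchy–Schwarz inequality,

$$
E|H_t-\bar H_t|\le E|\Delta H_0|\to0 .
$$

The $\bar H_t$ are $k_T$-dependent and uniformly integrable. After truncation at a fixed level, their average has variance $O(k_T/T)$. Hence $T^{-1}\sum_t(H_t-EH_t)\to_p0$.

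Pass to a subsequence on which $EV$ and $EU$ converge. The martingale $S$ has conditional covariance $U$, which now converges to a constant. Its conditional Lindeberg sum at level $\epsilon$ is at most

$$
\operatorname{tr}V\cdot E|\xi(\eta)|^21\{|\xi(\eta)|>c\epsilon\sqrt{T\nu}\}=o_p(1).
$$

These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), and (C3) follows. ∎

**Lemma A6.** *In cases (b) and (c), if $T$ is fixed and $\nu\to\infty$, then (C3) holds.*

*Proof.* Pass to a subsequence on which $(S_s,V_s,U_s)_{s\le T}$ converges in distribution. Fix $t\le T$ and a vector $\lambda$. Let $f$ be a continuous, compactly supported function of

$$
\mathcal X=(S_1,\dots,S_{t-1},V_1,\dots,V_T,U_1,\dots,U_T).
$$

Choose $H$ so that $f(\mathcal X)=0$ whenever $\operatorname{tr}V_t>H$.

*Step 1: a change of measure at time $t$.* The vectors $b_i=G_{it}'\lambda\,1\{\operatorname{tr}V_t\le H\}$ are $\mathcal F_{t-1}$-measurable. They satisfy $\sum_i|b_i|^2\le C$ and $\max_i|b_i|\le C\nu^{-1/2}$.

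Let $\xi^*(x)$ be $\xi(x)1\{|\xi(x)|\le\nu^{1/4}\}$ minus its mean under the law of $\eta$. Then $|b_i'\xi^*|\le\iota$ for a nonrandom $\iota=C\nu^{-1/4}$, which is eventually less than one. Put

$$
\Lambda=\prod_i\{1+b_i'\xi^*(\eta_{it})\}.
$$

Then $E(\Lambda\mid\mathcal F_{t-1})=1$ and $E\Lambda^2\le C$. We have $\xi^*(\eta)\to\xi(\eta)$ in $L^2$, and the conditional variance of $\sum_i\{b_i'\xi^*(\eta_{it})\}^2$ is $O(\iota^2)$. Expanding the logarithm therefore gives

$$
\log\Lambda=\lambda'S_t-\tfrac12\lambda'U_t\lambda+o_p(1)\qquad\text{on }\{\operatorname{tr}V_t\le H\}. \tag{A17}
$$

We realize the new measure by a coupling. Given $\mathcal F_{t-1}$, and independently over $i$, set $\tilde\eta_{it}=\eta_{it}$ with probability $1-\iota$. Otherwise, draw $\tilde\eta_{it}$ afresh with density $1+b_i'\xi^*/\iota\in[0,2]$ relative to the law of $\eta$. Leave all other innovations unchanged.

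Then $\tilde\eta_{it}$ has conditional density $1+b_i'\xi^*$, so

$$
E\{\Lambda f(\mathcal X)\}=Ef(\tilde{\mathcal X}). \tag{A18}
$$

Moreover,

$$
E(|\Delta\eta_{it}|^4\mid\mathcal F_{t-1})\le C\iota,\qquad
|E(\tilde\eta_{it}\mid\mathcal F_{t-1})|+|E(\tilde\eta_{it}^2\mid\mathcal F_{t-1})-1|\le C|b_i|. \tag{A19}
$$

*Step 2: the information is asymptotically unchanged.* We show that $\sum_iE|\Delta G_{is}|^2\to0$ for every $s\le T$. In case (b), (A19) and (A3) give $N^{-1}\sum_iE|\Delta Y_{is}|\to0$, which suffices by (A4).

In case (c), we check (A10). All differences vanish before time $t$. By (A19) and finitely many applications of (A4), $\max_i\|\Delta y_{is}\|_4\to0$ for $t\le s\le T$.

For $s>t$, the coordinates of $\Delta\varepsilon_s$ and $\Delta e_s^{(k)}$ are conditionally independent and centered, so (A9) applies. For $s=t$, (A9) applies after subtracting the conditional means.

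By (A19), the $j$th conditional mean has modulus at most $Cg_j|b_j|$. For $\Delta\varepsilon_t$, we have $g_j=\sqrt{h_{jt}}$ and need the norm of order $r=4$. For $\Delta e_t^{(k)}$, we have $g_j=h_{jt}$ or $g_j=\sqrt{h_{jt}}\,|\varepsilon_{j,t-k}|$, and need $r=2$. In each case $\|g_j\|_{ru/4}\le C$.

Put $\vartheta_i=\sum_ja_{ij}|b_j|^2\le C$. By the Cauchy–Schwarz inequality,

$$
\sum_jw_{ij}g_j|b_j|\le n_i^{-1/2}\Big(\sum_jw_{ij}g_j^2\Big)^{1/2}\vartheta_i^{1/2}.
$$

By Hölder's inequality and the boundedness of $\vartheta_i$, the squared $L^r$ norm of the left side is at most $Cn_i^{-1}(E\vartheta_i)^a$, where $a=2(u-4)/(ru)\in(0,1)$.

By (A7), the weights $\pi_i/(\nu n_i)$ have bounded total mass. By (A7) and Lemma A2(i),

$$
\sum_i\frac{\pi_i}{\nu n_i}E\vartheta_i=\frac1\nu\sum_j(\pi'W)_jE|b_j|^2\le\frac C\nu\sum_j\pi_jE|G_{jt}|^2\le\frac C\nu .
$$

By concavity, the conditional means contribute at most $C\nu^{-a}$ to the squared norms in (A10), uniformly in $k$. Lemma A2(ii) now proves the claim.

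*Step 3: the limit.* Step 2 and (C1) give $\tilde{\mathcal X}-\mathcal X\to_p0$. Use (A17), (A18) and the bound $E\Lambda^2\le C$. With stars marking the limit variables, we obtain

$$
E\big\{\exp(\lambda'S_t^*-\tfrac12\lambda'U_t^*\lambda)f(\mathcal X^*)\big\}=Ef(\mathcal X^*).
$$

This holds for all $\lambda$ and $f$. Hence $S_t^*$ has conditional law $\mathcal N(0,U_t^*)$ given $\mathcal X^*$.

Apply this for $t=1,\dots,T$. Given all the $(V_s^*,U_s^*)$, the vectors $S_1^*,\dots,S_T^*$ are then independent centered normal vectors with covariances $U_1^*,\dots,U_T^*$. Summing over $t$ gives (C3). ∎

**Proof of Theorem 3.1.** It suffices to verify (C1)–(C3).

In case (a), $T\to\infty$ and $M/T$ is constant. By (A4) and the ergodic theorem, (C1) holds and $V,U$ converge to constants. Suppose that a nontrivial linear combination of $z_{1it}$ or of $z_{2it}$ vanishes almost surely. Let $r$ be the smallest lag with a nonzero coefficient. Given $\mathcal F_{t-r-1}$, the combination is a constant plus a sum of independent terms. At least one term has positive variance, because $a_{ii}=0$ and $D$ is positive definite. This is a contradiction, so the limit of $V$ is nonsingular and (C2) holds. The last paragraph of the proof of Lemma A5 gives (C3).

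In cases (b) and (c), Lemmas A3 and A4 give (C1) and (C2). Every subsequence has a further subsequence on which $T$ diverges or is constant. Lemma A5 or Lemma A6 then gives (C3).

In case (d), $T\to\infty$, and Lemmas A3 and A5 give all three conditions. ∎

### Proof of Theorem 3.2

Let $\theta_1\in\Theta$ satisfy $\varrho(\theta_1)\le(1+\bar\rho)/2$, and put $\delta=\theta_1-\theta_0$. We first show that the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}(P_{\theta_0},P_{\theta_1})\le C\,\delta'M\delta. \tag{A20}
$$

Let $y$ and $\tilde y$ be the stationary solutions for $\theta_0$ and $\theta_1$, driven by the same innovations. Define $\pi$ as above. With regressors computed from $y$, put

$$
f_i=E\Big[(\delta_\mu'z_{1it})^2+\big\{\sqrt{h_{it}(\sigma_1)}-\sqrt{h_{it}(\sigma_0)}\big\}^2\Big].
$$

In case (b), $f_i\le C|\delta|^2Eh_{it}\le C|\delta|^2$. In case (c), the second square is at most $C(\delta_\sigma'z_{2it})^2$, and

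$$
\delta_\sigma'z_{2it}=\Big(\delta_\omega+v\sum_r\delta_{\phi_r}\Big)+\sum_r\delta_{\phi_r}(w_i'x_{t-r}-v)+\sum_r\delta_{\psi_r}x_{i,t-r}.
$$

Using $\sum_i\pi_i\le CN$, and Lemma A2(i) in case (c), we obtain $\pi'f\le C\delta'M\delta/T$ in both cases.

Let $g_i=E(\tilde y_{it}-y_{it})^2$. Applying (A2) at $\theta_1$ gives $g\le(1+\epsilon)\sum_rP_rg+C_\epsilon f$ for every $\epsilon>0$. Also $\pi'\sum_rP_r\le\tau^2\varrho(\theta_1)\pi'$. By (A6), a small fixed $\epsilon$ yields $\pi'g\le C\pi'f$.

For variances $h,\tilde h\ge\underline\sigma$,

$$
\mathrm{KL}\{\mathcal N(a,h),\mathcal N(\tilde a,\tilde h)\}\le C\big\{(a-\tilde a)^2+(\sqrt h-\sqrt{\tilde h})^2\big\}.
$$

By joint convexity, the left side of (A20) is at most the expected divergence between the two conditional laws of the sample given $(y_s,\tilde y_s)_{s\le-m}$. Apply the chain rule to these conditional laws. The two transition kernels differ only through the parameter and through the values before time $1-m$. By (A4), node $i$ contributes at most $C\{f_i+g_i+(Wg)_i\}$ at each of the $T+m$ times. The total is at most $C(T+m)\pi'f$, which proves (A20).

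Finally, take $\delta=\epsilon_0M^{-1}\lambda/\sqrt{\lambda'M^{-1}\lambda}$. Then

$$
\delta'M\delta=\epsilon_0^2,\qquad |\delta|\le C\epsilon_0,\qquad \lambda'\delta=\epsilon_0\sqrt{\lambda'M^{-1}\lambda}.
$$

For a small constant $\epsilon_0$, the parameter $\theta_1$ has the required properties. By (A20) and Pinsker's inequality, the total variation distance between $P_{\theta_0}$ and $P_{\theta_1}$ is then at most $1/2$.

The events $\{|\lambda'(\check\theta-\theta_j)|<\lambda'\delta/2\}$, $j=0,1$, are disjoint. The probabilities of their complements, under $P_{\theta_0}$ and $P_{\theta_1}$ respectively, therefore sum to at least $1/2$. The theorem follows with $c=\epsilon_0/2$. ∎
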